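# Tractable Structures for Probabilistic Inference in Bayesian Networks with NIN-AND Tree Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Networks (BNs) with Non-Impeding Noisy-AND Tree (NAT) local models can be compiled without moralization, and inference in sparse networks of this kind has been observed to be fast. We ask which DAGs guarantee efficient inference for all NAT models placed on them. The answer depends on the treewidth $t$ of the skeleton and on the *family cutset number* $\kappa$, the largest number of variables needed to cut the loops that converge on a single effect. For bounded domain sizes, exact inference takes time $2^{O((t+1)(\kappa+1))}$ times a polynomial, however many parents the variables have. Conversely, on every DAG, satisfiability of 3-CNF formulas with $\Omega(\kappa)$ or $t^{\Omega(1)}$ clauses reduces to approximate inference. The reductions use three-level NATs over ternary variables, or over binary variables with leaky causes. Under a non-uniform Exponential Time Hypothesis, a class of DAGs therefore admits quasi-polynomial inference with such variables iff $t$ and $\kappa$ are polylogarithmic in the number of nodes. If $t$ is bounded, it admits polynomial inference iff $\kappa$ is at most logarithmic.

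Keywords: Bayesian networks, causal independence models, NAT models, multiplicative factorization, treewidth, loop cutsets.

## 1. Introduction

A Bayesian Network (BN) [1] assigns a Conditional Probability Table (CPT) to each node of a DAG. A NIN-AND Tree (NAT) model [2] specifies a CPT by a tree of reinforcing and undermining gates. Xiang and Jin [3] showed that NAT models strictly generalize noisy-MAX, and gave them a Multiplicative Factorization (MF). Their compilation starts from the skeleton of the DAG and does not moralize it. They reported large gains on simulated sparse networks. A later compilation method of Xiang and Loker [4] also gives large experimental gains. These results raise a structural question: *in what sense must a DAG be sparse for inference to be efficient with all NAT models?*

Results are known on both sides of NAT models. With unrestricted tables, the relevant parameter is the treewidth of the moral graph, and small treewidth is necessary under complexity assumptions [5, 6]. This parameter is bounded iff both the skeleton treewidth and the number of parents are bounded. With noisy-MAX, one auxiliary variable per family suffices [7, 8], so bounded skeleton treewidth is enough. Rosenkrantz et al. [9] obtain polynomial inference on such skeletons for CPTs that are symmetric within a constant number of groups of parents. They also show that relaxing either condition leads to hardness.

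NAT models lack this symmetry, since the causal interactions prescribe how the causes are grouped. Markov and Shi [10] showed that expanding nodes into well-chosen trees nearly preserves treewidth, while badly chosen trees can increase it without bound. Satisfiability and counting are also known to be hard for combinations of two read-once formulas [11, 12]. These results supply particular hard structures. To our knowledge, the tractable structures have not been characterized.

We show that, for NAT models, the role of the number of parents is taken by a smaller quantity, the family cutset number $\kappa$. Write $t$ for the skeleton treewidth. Our results are as follows.

- With bounded domain sizes, the exponent of exact inference is $O((t+1)(\kappa+1))$ for all NAT models (Theorem 2). Under the Exponential Time Hypothesis (ETH), this product is optimal in the worst case (Prop. 5).
- Every DAG with a large $\kappa$ or a large $t$ carries NAT models for which even approximate inference is hard (Theorems 3 and 5). Ternary variables suffice, as do binary variables with leaky causes. For exact inference, a large $\kappa$ causes hardness with only two levels of gates (Theorem 4).
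- Under a non-uniform ETH, these bounds characterize the classes of DAGs with quasi-polynomial inference. When $t$ is bounded, they characterize those with polynomial inference (Theorem 6).

Sec. 2 fixes the model. Sec. 3 introduces family cutsets, and Sec. 4 derives the upper bound. Sec. 5 develops tools for the hardness results of Sec. 6. The two directions are combined in Sec. 7.

## 2. NAT-Modeled Bayesian Networks

Each variable $e$ has an ordered domain $\{e^0,\dots,e^\eta\}$, where $e^0$ is *inactive* and the other values are *active*. A NAT for an effect $e$ is a tree of *direct* and *dual* gates, in which each cause feeds exactly one gate. The *leaf gate*, at level 1, produces $e$. Every other gate feeds a gate at the preceding level. A NAT may include one *leaky cause*, which is always active and is not drawn in the DAG.

Each active value of each cause has a *single-causal distribution* over the domain of $e$. The CPT is generated as follows.

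1. Each active cause independently draws a value from its single-causal distribution. Inactive causes are dropped.
2. A gate whose inputs are all dropped is dropped. Otherwise, a direct gate outputs the minimum of its remaining inputs, and a dual gate outputs their maximum.
3. The effect is the output of the leaf gate, or $e^0$ if that gate is dropped.

Since the inputs of a gate are independent given the causes, these rules are equivalent to Eqns. (7), (9) and (10) of [3]. We write $\mathrm{Di}(\cdots)$ and $\mathrm{Du}(\cdots)$ for the two gates. Removing a gate with one input, or merging adjacent gates of the same type, does not change the CPT. We apply these simplifications tacitly.

A *NAT-modeled BN* (NATBN) on a DAG $D$ has a prior for each root, a CPT for each single-parent node, and a NAT model over the parents of every other node. Parameters are rational. We denote the number of nodes by $N$, the input length by $L$, and the treewidth of the skeleton of $D$ by $t$.

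Evidence $o$ assigns values to some variables. *Exact inference* computes $P(o)$, from which posteriors follow as ratios. *Approximate inference* takes evidence with $P(o)>0$ and a variable, and estimates the posterior of each of its values within additive error $1/10$.

## 3. Family Cutsets

### 3.1. Definition and Examples

A *loop* is a simple cycle in the skeleton. A node is a *sink* of a loop or path if two links of that loop or path are directed into it. The non-sinks of a loop are exactly the tails of its links. A loop cutset contains a non-sink of every loop [1, 13]. We impose this requirement on one effect at a time.

**Definition 1.** *A* **loop at** *$v$ is a loop of which $v$ is a sink. A* **family cutset** *of $v$ is a set of nodes that contains a non-sink of every loop at $v$. Let $\kappa(v)$ be its minimum size. The* **family cutset number** *of $D$ is $\kappa=\max_v\kappa(v)$.*

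The number $\kappa$ is at most the maximum number of parents, and at most the size of any loop cutset. Loop cutsets have been localized before, to speed up conditioning [14, 15]. In Def. 1, the cutsets of different effects are chosen independently of one another.

**Example 1.** *Let $n\ge2$. The DAG with links $u\to c_i\to v$ $(i=1,\dots,n)$ has $t=2$ and $\kappa=1$, since $\{u\}$ is a family cutset of $v$. Connecting copies in series preserves both values, while the minimum loop cutset grows with the number of copies. The moral graph has treewidth at least $n$.*

**Example 2.** *The DAG with links $u\leftarrow c_i\to v$ $(i=1,\dots,n)$ has the same skeleton. Now $u$ is a sink of every loop, and $\kappa=n-1$. Replacing links by directed paths preserves $t$ and $\kappa$, and brings the ratio of links to nodes arbitrarily close to 1.*

Hence, neither the skeleton nor a low density of links determines whether $\kappa$ is small.

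### 3.2. Cutsets and Bundles

Our hardness results need a witness for a large $\kappa$. Disjoint loops cannot serve, since all loops in Example 2 contain $u$.

**Definition 2.** *A* **bundle** *at $v$ is a set of loops at $v$ such that any node lying on two of them is a sink of both.*

Prop. 1 shows that bundles and family cutsets are dual up to a constant factor. Its proof adapts the frame technique for packing paths (see [16]) by restricting only the number of outgoing links at each node.

**Proposition 1.** *Given $D$ and $v$, a bundle of $q$ loops at $v$ and a family cutset $S$ of $v$ can be found in polynomial time, such that $q\le\kappa(v)\le|S|\le14q$.*

Proof: A node is a non-sink of at most one loop of a bundle. Hence, $q\le\kappa(v)$ for every bundle.

Delete $v$. For each parent $c$ of $v$, add a new node $\hat c$, called a *terminal*, and the link $c\to\hat c$. Loops at $v$ correspond to skeleton paths between two distinct terminals. We call these *terminal paths*.

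We grow a forest $F$, initially empty. It has no isolated nodes, all its nodes of degree 1 are terminals, and each node is the tail of at most three of its links. Let $S$ consist of the parents $c$ with $\hat c\in F$ and the nodes that are tails of three links of $F$.

Suppose that some terminal path $R$ has no tail in $S$. Such a path can be found by deleting all links out of $S$. Both terminals of $R$ are outside $F$. If $R$ is disjoint from $F$, add it to $F$. Otherwise, add the part of $R$ from one terminal to the first node $w$ in $F$. If $w$ gains an outgoing link, then $w\notin S$, so it had at most two before. The conditions on $F$ are thus preserved.

Each step adds a terminal, so the process stops, and $S$ is then a family cutset. Let $F$ have $p$ terminals. A forest has no more nodes of degree at least 3 than nodes of degree 1. Hence, $|S|\le2p$.

To extract a bundle, consider a tree of $F$ with $p'\ge2$ terminals, and fix one terminal $\rho$. Every other terminal starts a partial path towards $\rho$. Process the non-terminal nodes $w$ in decreasing distance from $\rho$, using the first applicable rule.

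1. If at most one partial path arrives at $w$, pass it on.
2. If at least two arrive along links directed into $w$, join these in pairs. Discard all unpaired arrivals. There are at most $1+3$ of them.
3. Otherwise, between two and four partial paths arrive. Join two and discard the rest.

A partial path that reaches $\rho$ is also completed. Let $q'$ be the number of completed paths. We have $q'\ge1$, and at most four partial paths are discarded per completed path. Hence, $p'\le2q'+4q'+1\le7q'$.

Two completed paths can share a node only under rule 2, where it is a sink of both. The paths from all trees therefore give a bundle with $p\le7q$. □

## 4. Inference with Small Family Cutsets

### 4.1. Treewidth of Gate Graphs

**Definition 3.** *The* **gate graph** *$H$ of a NATBN is an undirected graph on its variables and gates. For each non-root variable $v$, it contains the tree $\Gamma_v$ of the gates of $v$. The leaf gate is linked to $v$, and each parent of $v$ is linked to the gate that it feeds. A single-parent CPT counts as one gate, and $\Gamma_v$ is empty for a root.*

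We call $\{v\}\cup\Gamma_v$ the *block* of $v$. Contracting every block gives the skeleton. If each NAT is a single gate, as with noisy-MAX, blocks have at most two nodes and $H$ has treewidth at most $2t+1$. Theorem 1 covers arbitrary NATs. It uses two standard facts (see [17], Sec. 11.2).

- **(F1)** A graph of treewidth $t$ with nonnegative node weights has a set of at most $t+1$ nodes whose removal leaves components of at most half the total weight. In a forest, one node suffices.
- **(F2)** Suppose that, for every node set $W$, some set of at most $s$ nodes can be removed so that each remaining component has at most $|W|/2$ nodes of $W$. Then the treewidth is at most $3s$.

**Theorem 1.** *Let $w(D)$ be the maximum treewidth of the gate graph over all NATBNs on $D$. There is an absolute constant $\alpha>0$ such that every DAG satisfies*

$$\max(t,\lfloor \alpha\kappa\rfloor)\ \le\ w(D)\ \le\ 3(t+1)(\kappa+2).$$

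Proof: For the upper bound, fix $H$ and a set $W$ of its nodes. The *weight* of a subgraph is its number of nodes in $W$. Give each skeleton node the weight of its block, and let $X$ be the set supplied by (F1). For each $v\in X$, take a minimum family cutset $S_v$. Define

$$Y=X\cup\bigcup_{v\in X}S_v,\qquad \Gamma=\bigcup_{v\in X}\Gamma_v .$$

The set $Y$ consists of at most $(t+1)(\kappa+1)$ variables. Call the components of $H-Y-\Gamma$ *pieces*. A piece avoids the blocks of $X$, so its weight is at most $|W|/2$.

We claim that no cycle of $H-Y$ meets $\Gamma$. Suppose that a cycle meets $\Gamma_v$, where $v\in X$. As $\Gamma_v$ is a tree, the cycle has a nonempty maximal subpath $R$ outside $\Gamma_v$. Since $v\in Y$, the ends $c,c'$ of $R$ are parents of $v$. They are distinct, because each parent has only one link to $\Gamma_v$.

Contracting blocks turns $R$ into a skeleton walk from $c$ to $c'$ that avoids $v$. Each link $a\to b$ of this walk comes from a link of $R$ between the variable $a$ and a gate of $\Gamma_b$. Hence, $a\notin Y$. Extract a path from the walk, and add $c\to v$ and $c'\to v$. The result is a loop at $v$ with no tail in $S_v$. This contradiction proves the claim.

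Now contract each piece of $H-Y$ to one weighted node. By the claim, the result is a forest, and each piece has at most one neighbor in each $\Gamma_v$ with $v\in X$. If the forest is empty, remove just $Y$. Otherwise, take the node $z$ supplied by (F1). If $z$ is a gate of $\Gamma$, remove $Y$ and $z$ from $H$. If $z$ is a piece, remove $Y$ and the at most $t+1$ neighbors of that piece in $\Gamma$.

Each remaining component is either the piece $z$ or lies within a component of the forest minus $z$. Its weight is thus at most $|W|/2$. At most $(t+1)(\kappa+2)$ nodes were removed, so (F2) gives the upper bound.

For the lower bound, the skeleton is a minor of $H$, so $w(D)\ge t$. By Prop. 1, some $v$ has a bundle of $q\ge\kappa/14$ loops. For large $q$, there is a cubic graph $G$ with at most $q$ edges and treewidth $\Omega(q)$, namely an expander [18]. Assign a loop to each edge of $G$, and associate the two neighbors of $v$ on that loop with the two ends of the edge.

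In the NAT of $v$, give each vertex of $G$ its own direct gate, fed by the three associated parents. At each other sink of each assigned loop, let the two neighbors on that loop feed their own direct gate. Let these gates and all remaining parents feed dual leaf gates. Choose the other NATs arbitrarily.

Each assigned loop now gives a path in $H$ between two direct gates of $v$. Internally, this path uses only its own gates at sinks and the blocks of its non-sinks. By Def. 2, the paths are internally disjoint. Hence, $H$ contains a subdivision of $G$. Small $q$ is covered by choosing $\alpha$ small. □

Thus a class of DAGs has gate graphs of bounded treewidth for all NAT models iff both $t$ and $\kappa$ are bounded. This statement needs no complexity assumption.

### 4.2. Time Complexity

**Theorem 2.** *In a NATBN with domain sizes at most $\sigma\ge2$, exact inference takes time $\sigma^{O((t+1)(\kappa+1))}L^{O(1)}$. No tree decomposition or cutset needs to be supplied.*

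Proof: We apply the MAX factorization of Díez and Galán [7] to each gate. Represent a dropped input or output by an extra value $*$. Each gate then outputs the maximum of its inputs in a linear order $\preceq$ with $*$ lowest. The other values have their natural order for a dual gate and the reverse order for a direct gate.

Let $\Delta(d,h)$ be $1$ if $d=h$, be $-1$ if $d$ immediately precedes $h$, and be $0$ otherwise. With brackets denoting indicators, the output $h$ and inputs $b_i$ satisfy

$$[h=\max\nolimits_{\preceq} b_i]=\sum_d\Delta(d,h)\prod_i[b_i\preceq d].$$

When input $i$ is a cause $c_i$, summing out its draw replaces $[b_i\preceq d]$ by the potential $P(b_i\preceq d\mid c_i)$. One further potential links the output of the leaf gate to the effect. For a single-parent CPT, let the gate hold a copy of the parent.

Treat the pair $(d,h)$ of each gate as one variable with at most $(\sigma+1)^2$ values. Every potential is then defined on a node or a link of $H$. If $H$ has treewidth $w$, a tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}|H|$ [19]. Variable elimination along it takes $\sigma^{O(w+1)}L^{O(1)}$ operations. Each intermediate number is a sum of exponentially many products of potential entries, so it has polynomial length over a common denominator. The result follows from Theorem 1. □

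The MF of [3] replaces each gate by $\eta$ auxiliary variables and an output variable. For bounded domain sizes, its graph therefore also has treewidth $O((t+1)(\kappa+1))$.

## 5. Encoding Boolean Constraints in NATBNs

To prove hardness on a given DAG, we may neither add nodes nor redirect links. This section develops constructions that respect both restrictions.

### 5.1. Test Networks

For a set $Y$ of Boolean variables, let $\bigvee Y$ denote their disjunction, which is false if $Y$ is empty.

**Definition 4.** *A* **test network** *on $D$ has Boolean variables. Each node is either a* **coin**, *which ignores its parents and is true with a specified bias, or the disjunction of one or more* **tests**. *A* **guard** *is a coin of bias 1. A test has one of two forms, where $Y$ and $Z$ are disjoint sets of parents of the node and $Y\neq\emptyset$.*

- *Type A is $(\bigvee Y)\wedge\neg(\bigvee Z)$.*
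- *Type B is $(\bigvee Y)\wedge(\bigvee Z)$ with $Z\neq\emptyset$. It also reserves two further parents that are guards.*

*Different tests at a node use disjoint sets of parents, including reserved ones.*

Nodes not mentioned in a construction are coins of bias 0.

**Proposition 2.** *A test network on $D$ can be realized in polynomial time by a NATBN on $D$ with at most three levels of gates. The variables can be either binary with leaky causes or ternary without leaky causes. Two levels suffice if every test has type A with $|Y|=1$.*

Proof: Roots and single-parent nodes have unrestricted tables, so only multi-parent nodes need attention.

In the binary case, let $e^0$ be false and $e^1$ be true. Write $c[p]$ for a cause that draws $e^1$ with probability $p$ when active, and similarly $Y[p]$ for a set of causes. The two types of test are realized by

$$\mathrm{Di}(Y[1],Z[0])\qquad\text{and}\qquad \mathrm{Di}\big(\mathrm{Du}(g[0],Y[1]),\ \mathrm{Du}(g'[0],Z[1])\big).$$

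The reserved guards $g,g'$ prevent the two dual gates from being dropped. Hence, each expression outputs $e^1$ iff its test is true. A dual leaf gate collects the tests, together with the unused parents and the leaky cause at parameter 0. A coin of bias $p$ is a dual gate with its parents at parameter 0 and its leaky cause at parameter $p$.

In the ternary case, let $e^1$ be false and $e^2$ be true, and give $e^0$ probability 0 in all priors, CPT rows and single-causal distributions. Every variable is then always active, so direct and dual gates compute AND and OR. A cause can draw its own truth value, its negation, or an independent value of any bias. Each test is therefore realized by its formula. A dual leaf gate collects the tests and the remaining parents, which draw false. For a coin, one parent draws true with the required bias and the others draw false. □

A *3-CNF formula* has at most three literals per clause.

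**Definition 5.** *An* **encoding** *of a 3-CNF formula $\varphi$ on $D$ consists of a test network on $D$, evidence $o$, and a rational $\theta\in(0,1]$. It satisfies $P(o)\ge\theta$ if $\varphi$ is satisfiable, and $P(o)\le32^{-N}\theta$ otherwise.*

Prop. 3 shows that an encoding makes approximate inference hard, without relying on zero parameters. Fixing the variables one at a time follows Dagum and Luby [20].

**Proposition 3.** *Given an encoding of $\varphi$ on $D$, satisfiability of $\varphi$ can be decided in polynomial time with at most $N$ calls to approximate inference on $D$. The calls use either kind of NATBN in Prop. 2, with all parameters strictly between 0 and 1.*

Proof: Apply Prop. 2. Let $M$ be the total number of priors, single-parent CPT rows and single-causal distributions. All variables are functions of $M$ independent draws, one from each of these distributions.

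Mix each distribution with the uniform distribution, giving the latter weight $\lambda=8^{-N}\theta/(8M)$. Call the resulting joint distribution $P_\lambda$. By coupling the draws, the probability of any event changes by at most $M\lambda=8^{-N}\theta/8$. Every configuration of truth values now has positive probability, so $P_\lambda(o)>0$.

For each unobserved variable in turn, estimate its posterior and add the value with the largest estimate to the evidence. That value has true posterior at least $1/3-2/10>1/8$. The final configuration $x$ thus satisfies

$$8^{-N}P_\lambda(o)\le P_\lambda(x)\le P_\lambda(o).$$

If $\varphi$ is satisfiable, then $P_\lambda(x)\ge\frac78\,8^{-N}\theta$. Otherwise, $P_\lambda(x)\le\frac38\,8^{-N}\theta$. The number $P_\lambda(x)$ is a product of CPT entries, each computable in polynomial time from its local model. □

### 5.2. Wiring a Subtree

We next transmit truth through a subtree of the skeleton, including against the directions of its links.

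**Definition 6.** *Let $T$ be a subtree of the skeleton with a distinguished node $r$, the* **anchor**. *A node $w\ne r$ is a* **check node** *if its link towards $r$ and at least one other link of $T$ are directed into $w$. The pair $(T,r)$ is* **admissible** *if no check node has an outgoing link in $T$. An admissible pair is* **wired** *as follows.*

1. *A node with no incoming link in $T$ is a coin.*
2. *A check node, with neighbor $z$ towards $r$ and set $Y$ of other neighbors in $T$, receives the test $(\bigvee Y)\wedge\neg z$ and is observed false.*
3. *Every other node is the disjunction of its parents in $T$.*

A path anchored at one end is always admissible, and its check nodes are its sinks.

**Proposition 4.** *A wired pair $(T,r)$ has the following properties.*

1. *If all its coins take the same truth value, then all non-check nodes take that value and all tests at check nodes are false.*
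2. *If all tests at check nodes are false and some non-check node is true, then $r$ is true.*

Proof: Every parent within $T$ is a non-check node. Statement 1 follows by induction in topological order.

For statement 2, let $y\ne r$ be a true non-check node, and let $z$ be its neighbor towards $r$. If the link is $z\to y$, then $z$ is the only parent of $y$ in $T$, so $z$ is true. If the link is $y\to z$ and $z$ is not a check node, then $z$ is true by rule 3. If $z$ is a check node, its false test forces its neighbor towards $r$ to be true. In each case, a non-check node closer to $r$ is true. □

## 6. Hardness on a Given DAG

### 6.1. Large Family Cutsets

A bundle lets us place a whole formula in the NAT of one effect. We separate clause constraints from consistency constraints, as in hardness proofs for formulas that read each variable twice [11].

**Theorem 3.** *Given a DAG $D$ and a 3-CNF formula $\varphi$ with $m\le\kappa/70$ clauses, an encoding of $\varphi$ on $D$ can be computed in polynomial time.*

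Proof: By Prop. 1, we find a bundle of at least $5m$ loops at some node $v$. Deleting $v$ turns each loop into a path between two parents of $v$. Each end is a non-sink of its loop, so it lies on no other path.

Assign a path to each literal occurrence $i$, and call its ends $a_i$ and $b_i$. Wire it with anchor $b_i$ and fair coins. A node shared by several paths is a check node on each, and it receives all their tests. These tests use disjoint parents, because the neighbors of a sink on a loop are non-sinks. Observing the node false makes all its tests false.

At least $2m$ paths remain. Make their ends guards, which gives at least $4m$ guards. For each clause $C$, take a fresh guard $g_C$ and give $v$ the type A test

$$g_C\wedge\neg\bigvee_{i\in C}a_i. \tag{1}$$

For each variable $x$ of $\varphi$ that occurs with both signs, reserve two fresh guards and give $v$ the type B test

$$\Big(\bigvee_{i\text{ is an occurrence of the literal }x}b_i\Big)\wedge\Big(\bigvee_{i\text{ is an occurrence of }\neg x}b_i\Big). \tag{2}$$

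There are at most $3m/2$ such variables, so the guards suffice. Observe $v$ false.

If $\varphi$ has a satisfying assignment, set all coins on path $i$ to the truth value of literal $i$. By Prop. 4 (1), the evidence holds. Hence, $P(o)\ge2^{-N}$.

Conversely, suppose that the evidence holds in an outcome of positive probability. By (1), each clause has an occurrence with $a_i$ true. By Prop. 4 (2), $b_i$ is also true. By (2), the literals with $b_i$ true include no complementary pair, so they extend to a satisfying assignment. Thus $P(o)=0$ if $\varphi$ is unsatisfiable, and we take $\theta=2^{-N}$. □

With one level of gates, bounded $t$ ensures efficient inference whatever $\kappa$ is (Sec. 4.1). Theorem 4 shows that a second level removes this guarantee. An *edge cover* of a graph is a set of edges that touches every vertex. Counting edge covers is #P-complete [21].

**Theorem 4.** *Given a DAG $D$ and a graph $G$ with $m\le\kappa/28$ edges and no isolated vertices, the edge covers of $G$ can be counted in polynomial time with one call to exact inference on $D$. The call uses either kind of NATBN in Prop. 2, with at most two levels of gates.*

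Proof: Take a bundle of at least $2m$ loops at some $v$, and form paths as above. Wire one path per edge of $G$, anchored at either end. Associate the ends of the path with the ends of the edge. The other paths supply at least $2m$ guards.

For each vertex $u$ of $G$, give $v$ the test $g_u\wedge\neg\bigvee Z_u$, where $g_u$ is a fresh guard and $Z_u$ is the set of path ends associated with $u$. Observe $v$ false. All tests have type A with $|Y|=1$.

Deleting the $j$ check nodes of a wired path leaves $j+1$ segments. Each segment has exactly one coin, which all its nodes copy. List these coins as $s_0,\dots,s_j$ towards the anchor. The check nodes enforce exactly $s_0\Rightarrow s_1\Rightarrow\dots\Rightarrow s_j$.

If $j=0$, use a fair coin. Otherwise, give $s_0$ bias $1-\delta$, give $s_j$ bias $\delta$, and make the other coins fair, where $\delta/(1-\delta)=2^{-N-1}$. The two constant outcomes of a path have the same probability. Any other permitted outcome has $s_0$ false and $s_j$ true, so it is $2^{-N-1}$ times as probable.

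Let $K$ be the product, over wired paths, of the probability of the all-true outcome. Outcomes that are constant on each path and satisfy the evidence correspond to edge covers, and each has probability $K$. The other outcomes that satisfy the evidence contribute at most $2^N2^{-N-1}K$. Hence, the number of edge covers is $\lfloor P(o)/K\rfloor$. □

### 6.2. Large Skeleton Treewidth

Chandrasekaran et al. [5] use grid minors to prove hardness for undirected models, contracting a link by an equality potential. In a NATBN, the available constraints depend on the directions of the links. We therefore route paths so that they contain sinks under every acyclic orientation. We use three known results.

- **(G1)** A graph of treewidth $t$ has a square grid minor of side $\Omega(t^{\beta})$, for an absolute constant $\beta>0$. A model of this minor can be found in randomized polynomial time [22].
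- **(G2)** A planar graph with $n$ vertices and maximum degree 3 has a subdivision in a square grid of side $O(n)$, computable in polynomial time [23].
- **(G3)** Vertex cover is NP-complete on planar graphs of maximum degree 3 [24].

**Theorem 5.** *There is a constant $\gamma>0$ such that, on every DAG $D$ with sufficiently large $t$, every 3-CNF formula $\varphi$ with at most $t^\gamma$ clauses has an encoding. It can be computed in polynomial time from $\varphi$, $D$, and the grid minor model of (G1).*

Proof: By (G3), compute a planar graph $G$ of maximum degree 3 and an integer $k$, such that $G$ has a vertex cover of size at most $k$ iff $\varphi$ is satisfiable. We may assume that $G$ has no isolated vertices and that $0\le k\le|V(G)|$.

Let $Q$ consist of a triangle $x_1x_2x_3$, a path $y_1y_2y_3$, and the three links $x_iy_i$. Adding the link $y_1y_3$ gives the triangular prism, so $Q$ has a plane drawing with $y_1$ and $y_3$ on the outer face. Replace each edge of $G$ by three copies of $Q$ in series. Each copy is entered by a link at $y_1$ and left by a link at $y_3$.

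The resulting graph $G^*$ is planar, has maximum degree 3, and has size polynomial in the number of clauses. For small enough $\gamma$, (G1) and (G2) give a model of $G^*$ as a minor of the skeleton. Since degrees are at most 3, pruning its branch sets gives a subdivision of $G^*$ in the skeleton.

In each copy of $Q$, the subdivided triangle has a sink $w$, because $D$ is acyclic. Consider the routes

$$y_1x_1x_2x_3y_3,\qquad y_1y_2x_2x_1x_3y_3,\qquad y_1x_1x_3x_2y_2y_3 .$$

Each pair of sides of the triangle lies on one of them. Hence, some route contains both triangle links at $w$, and has $w$ as a sink. Keep such a route in every copy. We obtain a subdivision of $G$ with three selected sinks on the path of each edge.

For each edge $uu'$, let $w_{uu'}$ be the middle selected sink. Make it the disjunction of its two neighbors on the path, and observe it true. Deleting these nodes leaves one tree $T_u$ for each vertex $u$ of $G$. This tree consists of at most three *arms* that start at $u$. Each arm ends at a parent of a deleted node. Since two sinks of a path cannot be adjacent, each arm has a sink in its interior.

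Choose an arm whose first link is directed out of $u$, if there is one, and any arm otherwise. Start at a sink of this arm and walk away from $u$, against the directions of the links, for as long as possible. The walk ends at a node $r_u\neq u$ with no incoming link in $T_u$.

The pair $(T_u,r_u)$ is admissible. A check node of degree 2 has no outgoing link. If $u$ is a check node, the chosen arm starts with a link into $u$, so $u$ has no outgoing link either. The ends of the arms have degree 1 and are not check nodes.

Wire each $(T_u,r_u)$. Give each anchor bias $\varepsilon=128^{-N}$, and make the other coins in these trees fair. Set $\theta=2^{-N}\varepsilon^k$.

Suppose that $G$ has a vertex cover of size at most $k$. Set all coins of $T_u$ true if $u$ is in the cover, and false otherwise. By Prop. 4 (1), the evidence holds, so $P(o)\ge\theta$.

Conversely, whenever the evidence holds, each $w_{uu'}$ has a true neighbor in $T_u$ or $T_{u'}$. By Prop. 4 (2), the vertices with true anchors form a cover. If no cover has size at most $k$, then

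$$P(o)\le2^N\varepsilon^{k+1}=32^{-N}\theta. \qquad\square$$

## 7. Characterization of Tractable Structures

An arbitrary class of DAGs may be impossible to generate efficiently, and may contain members of very few sizes. As in [5], we therefore use a non-uniform version of the ETH [25]. We need it in the following form.

**Non-uniform ETH.** *There is a constant $c_0>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding satisfiability of 3-CNF formulas with at most $m$ clauses has size at least $2^{c_0m}$.*

**Theorem 6.** *Assume the non-uniform ETH. Fix a bound $\sigma$ on domain sizes, where $\sigma\ge2$ if leaky causes are allowed and $\sigma\ge3$ otherwise. Let $\mathcal D$ be any class of DAGs. The following holds for both exact and approximate inference over all NATBNs with DAG in $\mathcal D$.*

1. *Inference is possible in quasi-polynomial time $2^{(\log L)^{O(1)}}$ iff $t+\kappa=O((\log N)^{a})$ on $\mathcal D$ for some constant $a$.*
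2. *If $t$ is bounded on $\mathcal D$, inference is possible in polynomial time iff $\kappa=O(\log N)$ on $\mathcal D$.*

*Both statements remain true for NATBNs with at most three levels of gates and strictly positive parameters.*

Proof: Sufficiency follows from Theorem 2.

For necessity, it is enough to consider approximate inference on the restricted NATBNs. Suppose that it takes time at most $T(L)$, where $T$ is nondecreasing. Fix $D\in\mathcal D$ with $N\ge2$, and let $m$ be either $\lfloor\kappa/70\rfloor$ or $\lfloor t^\gamma\rfloor$.

Suppose that $m$ is sufficiently large. Hard-wire $D$ and its grid minor model into the reduction given by Prop. 3 and Theorem 3 or 5. Each query has length at most $N^c$, for an absolute constant $c$. Simulating the reduction and the inference algorithm gives a circuit of size $(N\,T(N^c))^{O(1)}$ for formulas with at most $m$ clauses. The hypothesis implies

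$$\kappa+t^\gamma=O\big(\log N+\log T(N^c)\big),$$

with constants independent of $D$. Bounded values of $m$ are absorbed into these constants. Substituting a quasi-polynomial or polynomial $T$ gives the two statements. □

For instance, all NATBNs of bounded domain size on the DAGs of Example 1 admit polynomial inference. On the DAGs of Example 2, approximate inference is NP-hard by Theorem 3 and Prop. 3. It remains so after subdivision to the density used in the experiments of [3], which is 5% more links than a tree.

Finally, one may ask whether the product in Theorem 2 can be replaced by a sum. Prop. 5 rules this out under the ordinary ETH.

**Proposition 5.** *Let $\varphi$ be a 3-CNF formula with $m$ clauses in which each variable occurs at most three times, and let $1\le s\le m$ be an integer. In polynomial time, one can construct a DAG with $N=O(m)$, $t\le s+1$ and $\kappa\le20m/s$, together with an encoding of $\varphi$ on it. Hence, under the ETH, approximate inference for the variables of Theorem 6 cannot take time $2^{o((t+1)(\kappa+1))}L^{O(1)}$ or $2^{O(t+\kappa)}L^{O(1)}$.*

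Proof: For each literal occurrence, create a fair root coin $a_i$ and a child $b_i$ that copies it. Create the guards as roots. There are at most $3m$ tests of the forms (1) and (2), and each uses at most five nodes. Distribute them evenly among $s$ new childless nodes, whose parents are exactly the nodes used by their tests. Observe these $s$ nodes false. The argument of Theorem 3 shows that this is an encoding.

Deleting the $s$ nodes leaves components of at most two nodes, so $t\le s+1$. No node has more than $5\lceil3m/s\rceil\le20m/s$ parents, which bounds $\kappa$. Hence, $(t+1)(\kappa+1)=O(m)$ for every $s$, and $t+\kappa=O(\sqrt m)$ for $s=\lceil\sqrt m\rceil$.

Under the ETH, 3-CNF satisfiability cannot be decided in time $2^{o(m)}$ [25]. This remains true with three occurrences per variable, since the occurrences can be replaced by fresh variables tied by a cycle of implications, at linear cost. Prop. 3 completes the proof. □

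## 8. Conclusion

Two parameters govern worst-case inference with NAT models on a given DAG: the skeleton treewidth and the family cutset number. The latter can be approximated within a factor of 14 in polynomial time, before any NAT is elicited or learned. It depends on the directions of the links, so two DAGs with the same skeleton can lie on opposite sides of the tractability boundary. For bounded domain sizes and bounded skeleton treewidth, it determines the exponent of inference up to a constant factor, under the assumptions of Theorem 6.

Three limitations remain. For an individual DAG with large $t$, our upper and lower exponents are only polynomially related, so the exact boundary of polynomial time is open there. The lower bounds choose the NAT topologies, and a particular NATBN may be easier than its DAG suggests. They also do not cover binary NATBNs without leaky causes.
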